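# ON THE CONTINUOUS PROBLEMS THAT ARE EQUIVALENT TO A 0–1 PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tardella showed that a function which is convex, or quasi-convex, along the edge directions of a polytope attains its maximum at a vertex. We study the inverse question: which fractional points can be added to a set $V\subset\{0,1\}^n$ without changing the maximum of any function that is convex along prescribed directions? For the edge directions of a box, these points form a union of faces of the cube.

We prove that the answer is universal for the edge directions of a simplex, and for $m$-convex functions with any fixed $m\geqslant2$. Given any effectively closed set $X\subset[0,1]^d$, there is a 0–1 set, in a suitable dimension, for which the points of the open cube that can be added form an affine copy of $X\times(0,1)^r$. At the same time, the corresponding set for quasi-convex functions can be made a copy of $Y\times(0,1)^r$, for any union $Y\subset X$ of a computable sequence of rational polytopes. For the simplex directions these conditions on $X$ and $Y$ are also necessary. In particular, there is a fixed 0–1 set $V$ for which it is undecidable whether a given rational point can be added, or can be rounded into $V$ by pipage steps of freely chosen length.

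## 1. Introduction

Let $V$ be a nonempty subset of $\{0,1\}^n$, and let $P$ be any set with $V\subset P\subset[0,1]^n$. We compare the problems

$$\text{(CP)}\quad \max\{f(x):x\in P\}\qquad\text{and}\qquad\text{(DP)}\quad\max\{f(x):x\in V\},$$

and call them *equivalent* if $\sup_Pf=\max_Vf$. When CP has a solution, this is the weak equivalence of Tardella [16].

Given a set $D$ of directions, a function is *$D$-convex* (*$D$-quasi-convex*) if it is convex (quasi-convex) on every segment of its domain that is parallel to a vector of $D$. Two families of directions will be used.

- $\Sigma_m$ is the set of vectors with at most $m$ nonzero entries. The $\Sigma_m$-convex functions are the *$m$-convex* functions of [16].
- $S_m$ is the set of vectors of $\Sigma_m$ whose entries, and whose sum of entries, belong to $\{-1,0,1\}$.

Thus $S_1$ gives the edge directions $e^i$ of a box, and $S_2$ gives the edge directions $e^i$, $e^i-e^j$ of the simplex $\{x\geqslant0:\sum x_i\leqslant1\}$.

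Extending a result of Rosenberg [14], Tardella proved that CP and DP are equivalent for $D$-convex and $D$-quasi-convex functions when $P$ is the convex hull of $V$ and its edges are parallel to vectors of $D$. The same principle underlies pipage rounding [1, 4, 6]. However, the convex hull of the feasible set of a 0–1 problem often has edges in other directions. One would then like to know the largest $P$ for which the equivalence survives.

For a compact set $K\subset\mathbb R^n$, define

$$H_D(K)=\{x: f(x)\leqslant\sup\nolimits_Kf\ \text{ for every continuous $D$-convex } f:\mathbb R^n\to\mathbb R\}.$$

For any $K$, let $L_D(K)$ be the smallest set that contains $K$ and contains every segment parallel to a vector of $D$ whose endpoints it contains. By definition, CP and DP are equivalent for all continuous $D$-convex functions on $\mathbb R^n$ iff $P\subset H_D(V)$. They are equivalent for all $D$-quasi-convex functions iff $P\subset L_D(V)$, because the indicator of the complement of $L_D(V)$ is $D$-quasi-convex.

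For $D=S_1$, both sets equal the union of the faces of the cube that have all their vertices in $V$. Indeed, the multilinear extension of the indicator of $\{0,1\}^n\setminus V$ is positive at every other point of the cube. The purpose of this paper is to determine what happens when two or more variables may move together.

Call $X\subset[0,1]^d$ *effectively closed* if it is obtained from $[0,1]^d$ by removing a computable sequence of open rational boxes. Call $Y\subset[0,1]^d$ *effectively polyhedral* if it is the union of a computable sequence of rational polytopes, possibly empty. We show (theorem 5.1) that, for every $m\geqslant2$ and every such pair $Y\subset X$, there are integers $n,r$, a set $V\subset\{0,1\}^n$ and an injective rational affine map $E$ such that

$$H_D(V)\cap(0,1)^n=E\big(X\times(0,1)^r\big),\qquad L_D(V)\cap(0,1)^n=E\big(Y\times(0,1)^r\big)\tag{1}$$

whenever $S_m\subset D\subset\Sigma_m$. For $D=S_m$ the assumptions on $X$ and $Y$ are also necessary. It follows that no decidable criterion characterizes equivalence for these classes of functions, even for one fixed $V$ and $P=V\cup\{x\}$. Nor can the set $H_D(V)$ be approximated by an algorithm. The dimension $n$ in our construction is large, and we make no claim about small dimensions.

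The sets $H_D(K)$ and $L_D(K)$ are known in discrete geometry and in the calculus of variations as the functional and the lamination hull of $K$ (see [7, 9, 10], and Aumann and Hart [3] for the bi-convex case). Matoušek and Plecháč [10] compute the functional hull of a finite set for the coordinate directions. Franěk and Matoušek [5] do so for finitely many directions in the plane, and closed semialgebraic cones of planar directions are treated in [19]. Particular cones in $\mathbb R^3$ are studied by Angulo et al. [2] and by Meroni and Raiţă [11]. The latter also give evidence that directional hulls of finite sets need not be semialgebraic. Formula (1) says which shapes occur, and obtains all of them from vertices of a cube.

In section 2 we derive from a local maximum principle a tool for bounding the sections of a hull. In section 3 we encode the runs of a program in the hulls of a union of polytopes, using only the directions of a box. In section 4 we replace this union by a set of 0–1 points. The main theorem and its consequences are in section 5.

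We close with some notation. We write $H_m$, $L_m$ for the hulls with $D=\Sigma_m$, $\operatorname{co}K$ for the convex hull, and $\alpha^+=\max\{\alpha,0\}$. For $K\subset\mathbb R^p\times\mathbb R^q$, the set $K_c=\{y:(c,y)\in K\}$ is the *section* of $K$ at $c$. The *weight* of an affine subspace is the least number of nonzero entries of a nonzero vector parallel to it.

A statement containing the symbol $\operatorname{hull}$ is asserted twice, once for $H_m$ and once for $L_m$. In the first case the sets to which the operator is applied are compact. A set $M$ is *stable* if $\operatorname{hull}M=M$.

The following facts are immediate. Both operators are idempotent and monotone in $K$ and $D$, and $K\subset L_D(K)\subset H_D(K)\subset\operatorname{co}K$. The set $H_D(K)$ is compact. Sections of stable sets are stable, and $\operatorname{hull}(K'\times K)\subset\mathbb R^p\times\operatorname{hull}K$ for $K'\subset\mathbb R^p$. Finally, the argument of [16] shows that a polytope $\Pi$ with vertex set $V_\Pi$ satisfies

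$$\Pi=L_D(V_\Pi)\quad\text{if every edge of $\Pi$ is parallel to a vector of }D.\tag{2}$$

Indeed, a relatively interior point of a face of positive dimension lies on a chord parallel to an edge of that face, and the chord ends in smaller faces.

## 2. The maximum principle

The first proposition is a form of the known locality property of functional hulls (see Kirchheim [7, theorem 4.7] and Matoušek [9]). We need it for functions given only on a subspace, and these are handled by a penalization due to Šverák [15]. We include the proof.

**PROPOSITION 2.1**

Let $D$ be finite or equal to $\Sigma_m$. Let $K$ be a compact subset of a relatively open convex set $C$, and let $\Phi:C\to\mathbb R$ be continuous and $D$-convex. If $O$ is relatively open in $H=H_D(K)$ and $\Phi\leqslant0$ on $(K\cap O)\cup(\overline O\setminus O)$, then $\Phi\leqslant0$ on $O$. In particular, if $\Phi\leqslant0$ on $K$, then $\Phi\leqslant0$ on $H$.

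*Proof*

Suppose that $\Phi(x^0)>0$ for some $x^0\in O$. Let $\Lambda$ be the affine hull of $C$. Mollify $\Phi$ within $\Lambda$, compose with the orthogonal projection onto $\Lambda$, and add $\eta|x|^2+\lambda\operatorname{dist}(x,\Lambda)^2$ with $\eta>0$ small. On $\operatorname{co}K$, the resulting function has positive second derivative in the directions of $D$ parallel to $\Lambda$.

The unit vectors parallel to vectors of $D$ form a compact set. Hence, for large $\lambda$, the second derivative is positive in all directions of $D$, throughout a neighbourhood of $\operatorname{co}K$ in $\mathbb R^n$. After subtracting a small constant we obtain a function $\Psi$, $D$-convex on that neighbourhood, such that $\Psi(x^0)>0$ and $\Psi<0$ on $(K\cap O)\cup(\overline O\setminus O)$.

The complement of $H$ is covered by countably many sets $\{f_j>\max_Kf_j\}$, with $f_j$ continuous and $D$-convex. For sufficiently small $\varepsilon_j>0$, the function $h=\sum_j\varepsilon_j(f_j-\max_Kf_j)^+$ is therefore continuous, $D$-convex and nonnegative, and its zero set is $H$.

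The compact set $\{x\in\overline O:\Psi(x)\geqslant0\}$ lies in $O\setminus K$. Choose a compact neighbourhood $N$ of it which is disjoint from $K$ and from $H\setminus O$, and near which $\Psi$ is $D$-convex. At a boundary point of $N$ where $h=0$ we have $\Psi<0$. Thus $\mu h>\Psi$ on the boundary of $N$ for large $\mu$.

The function equal to $\max\{\mu h,\Psi\}$ on $N$ and to $\mu h$ elsewhere is continuous and locally $D$-convex, hence $D$-convex. It vanishes on $K$ and is positive at $x^0\in H$, a contradiction. ∎

**COROLLARY 2.1.1**

Let $K\subset\Lambda\times\mathbb R^q$, where $\Lambda$ is an affine subspace of weight greater than $m$. Then $(\operatorname{hull}K)_c\subset\operatorname{hull}(K_c)$ for every $c\in\Lambda$. In particular, taking $q=0$, we have $\operatorname{hull}K=K$ if $K\subset\Lambda$.

*Proof*

The component $c$ is constant on every segment of $\Lambda\times\mathbb R^q$ with direction in $\Sigma_m$. This proves the claim for $L_m$. If $y\notin H_m(K_c)$, choose a continuous $m$-convex $f$ with $f<0$ on $K_c$ and $f(y)>0$. The function $(c',y')\mapsto f(y')-\lambda|c'-c|^2$ is $m$-convex on $\Lambda\times\mathbb R^q$, and for large $\lambda$ it is nonpositive on $K$. By proposition 2.1, $(c,y)\notin H_m(K)$. ∎

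**COROLLARY 2.1.2**

Let $D$ be finite or equal to $\Sigma_m$, let $V\subset\{0,1\}^n$ and $x\in[0,1]^n$. Then $x\notin H_D(V)$ iff $f(x)>\max_Vf$ for some polynomial $f$ with rational coefficients that is $D$-convex on $(-1,2)^n$.

*Proof*

Sufficiency follows from proposition 2.1. For necessity, mollify a separating function, add $\eta|x|^2$ with $\eta>0$ small, and approximate the result in the $C^2$ norm on $[-1,2]^n$ by a rational polynomial. ∎

The next result is our main tool. It shows that separate restrictions on the boundary of a region force all the sections over the region into one stable set. We write $\partial\Omega=\overline\Omega\setminus\Omega$.

**PROPOSITION 2.2**

Let $K\subset\Lambda\times\mathbb R^q$, where $\Lambda$ is an affine subspace of weight at least $m$, and put $Z=\operatorname{hull}K$. Let $\Gamma\subset\Lambda$ be a closed set containing the projection of $Z$, and let $\Omega$ be relatively open in $\Gamma$. Let $g_1,\dots,g_l$ be continuous $m$-convex functions on $\Lambda$ that are positive on $\Omega$. Let $C_1,\dots,C_l\subset\mathbb R^q$, closed in the case of $H_m$, and let $M$ be stable. Assume that

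(i) $C_1\cap\dots\cap C_l\subset M$;

(ii) $K_c\subset M$ for every $c\in\Omega$;

(iii) $Z_c\subset C_i$ whenever $c\in\partial\Omega$ and $g_i(c)>0$.

Then $Z_c\subset M$ for every $c\in\Omega$.

*Proof*

By the assumption on the weight, either $c$ or $y$ is constant on any segment of $\Lambda\times\mathbb R^q$ with direction in $\Sigma_m$.

Consider first $L_m$. The set $Z'=\{(c,y)\in Z:c\notin\Omega\text{ or }y\in M\}$ contains $K$. It suffices to show that it contains every such segment with endpoints in $Z'$. This is clear if $c$ is constant, or if $y$ is constant and belongs to $M$. Otherwise $y$ is constant, $y\notin C_i$ for some $i$, and neither endpoint lies over $\Omega$. If the projected segment met $\Omega$, a maximal subinterval contained in $\Omega$ would have both ends in $\partial\Omega$. By (iii), $g_i\leqslant0$ at these ends. This is impossible, since $g_i$ is convex on the subinterval and positive inside it.

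Now consider $H_m$. Let $N$ be the closure of $\bigcup_{c\in\Omega}Z_c$, and suppose that $N\not\subset M$. Since $M$ is stable, there is a continuous $m$-convex $h$ with $\max_Nh>\sup_Mh$. For small $\varepsilon>0$, the function $h_\varepsilon(y)=h(y)+\varepsilon|y|^2$ attains its maximum over $N\cup M$ at a point $y^*\in N\setminus M$. Choose $i$ with $y^*\notin C_i$, and set

$$u(y)=h_\varepsilon(y)-h_\varepsilon(y^*)-\varepsilon|y-y^*|^2+\delta .$$

This function differs from $h$ by an affine function, so it is $m$-convex. On $N\cup M$ it is at most $\delta-\varepsilon|y-y^*|^2$. Hence, for small $\delta>0$, it is nonpositive on $M\cup(N\cap C_i)$.

The function $\Phi(c,y)=g_i(c)^+u(y)^+$ is $m$-convex on $\Lambda\times\mathbb R^q$. Let $O=Z\cap(\Omega\times\mathbb R^q)$, which is relatively open in $Z$. By (ii), $\Phi=0$ on $K\cap O$. Every point of $\overline O\setminus O$ lies in $Z\cap(\partial\Omega\times N)$, so $\Phi=0$ there by (iii). Proposition 2.1 gives $\Phi=0$ on $O$. But $u(y^*)>0$, and $O$ contains points $(c,y)$ with $y$ arbitrarily close to $y^*$. This is a contradiction. ∎

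Taking $\Gamma=\Lambda$, $\Omega=\{g>0\}$, $l=1$ and $C_1=M$ gives the following special case.

**COROLLARY 2.2.1**

Let $K$ and $\Lambda$ be as in proposition 2.2, let $g$ be continuous and $m$-convex on $\Lambda$, and let $M$ be stable. If $K_c\subset M$ whenever $g(c)>0$, then $(\operatorname{hull}K)_c\subset M$ whenever $g(c)>0$.

## 3. The box case

In this section $m=1$, and the sets whose hulls we study are finite unions of polytopes.

**DEFINITION 3.1**

A *polyhedral system* is a pair of sets $T\subset[0,1]^k\times[0,1]^k$ and $A\subset[0,1]^k$, each a finite union of rational polytopes. A *path* is a finite or infinite sequence $z^0,z^1,\dots$ with $(z^j,z^{j+1})\in T$. We denote by $Z_{\rm fin}$ the set of initial points of finite paths ending in $A$. We denote by $Z_\infty$ the union of $Z_{\rm fin}$ with the set of initial points of infinite paths.

The first step is a variant of the usual simulation of machines by piecewise affine maps (see Koiran et al. [8]).

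**PROPOSITION 3.1**

Let $Y\subset X\subset[0,1]^d$, with $X$ effectively closed and $Y$ effectively polyhedral. There are a polyhedral system and a rational point $\rho\in[0,1]^{k-d}$ such that

$$X=\{z:(z,\rho)\in Z_\infty\},\qquad Y=\{z:(z,\rho)\in Z_{\rm fin}\}.$$

*Proof*

Let $O_1,O_2,\dots$ be the boxes defining $X$, and $\Pi_1,\Pi_2,\dots$ the polytopes defining $Y$. Consider a nondeterministic program with real input $z$ that works in stages $j=1,2,\dots$. At stage $j$ it computes $O_j$ and $\Pi_j$ and takes one of two actions.

- It tests all the inequalities of $\Pi_j$ at $z$ and then accepts.
- It chooses one of the strict inequalities defining $O_j$, tests the opposite weak inequality at $z$, and proceeds to stage $j+1$.

A failed test ends the run without acceptance. Since $Y\subset X$, there is an accepting run iff $z\in Y$, and there is an accepting or infinite run iff $z\in X$.

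Put $z_0=1$. Each test compares two sums of the form $\sum_{i=0}^dn_iz_i$, with integers $0\leqslant n_i<2^\ell$. Start from $u=0$ and apply $\ell$ instructions

$$u\leftarrow\frac12\Big(u+\frac1{d+1}\sum_{i=0}^db_iz_i\Big),\qquad b\in\{0,1\}^{d+1},$$

where the $b_i$ are the binary digits of the $n_i$, least significant first. This produces $2^{-\ell}(d+1)^{-1}\sum n_iz_i$ and keeps $u$ in $[0,1]$. The tests thus require only two real registers $u,v$, finitely many affine instructions, and the comparison $u\leqslant v$.

The rest of the program is discrete and can be carried out by a counter machine [12]. Store a counter of value $j$ as the number $2^{-j}$. Incrementing and decrementing become halving and doubling. The two outcomes of a zero test become the conditions that the number equals $1$ or is at most $1/2$. Store the label of the current instruction as a rational number in one more coordinate.

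Each branch of each instruction is now a rational polytope of pairs of configurations. Let $T$ be the union of these polytopes, $A$ the set of configurations with the accepting label, and $\rho$ the initial values of the coordinates other than $z$. The paths starting at $(z,\rho)$ are exactly the runs of the program and their initial parts. ∎

Call a polytope a *unit polytope* if it is defined by inequalities with coefficients in $\{-1,0,1\}$ and rational right-hand sides. The next construction attaches a polyhedral system to the classical four-point configuration of Aumann and Hart [3] and Tartar [18]. Each quarter turn around the configuration performs one step of a path.

**PROPOSITION 3.2**

For every polyhedral system there are a finite union $U\subset[0,1]^n$ of unit polytopes and an injective rational affine map $E_0:[0,1]^k\to(0,1)^n$ such that

$$E_0^{-1}(H_1(U))=Z_\infty,\qquad E_0^{-1}(L_1(U))=Z_{\rm fin}.$$

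Moreover, $E_0$ maps rational boxes, possibly degenerate, onto unit polytopes, and every 1-convex $f:[0,1]^n\to\mathbb R$ that is nonpositive on $U$ is nonpositive on $E_0(Z_\infty)$.

*Proof*

We work in the cube $[-3,3]^n$, which is rescaled to $[0,1]^n$ at the end. Write the inequalities defining $T$ and $A$ with integer coefficients of absolute value at most $\nu$, where $\nu\geqslant2$. Put $q=\nu k$, and let $\iota(z)\in[1,2]^q$ list each number $1+z_i$ exactly $\nu$ times. Define

$$B=[-3,2]^q,\qquad F=\{x\in B:\min\nolimits_ix_i=-3\},\qquad B_0=[-2,-1]^q,$$

$$W=\{(\iota(z'),\iota(z)):(z,z')\in T\},\qquad M(Z)=\big(F\times\iota([0,1]^k)\big)\cup\big(B\times\iota(Z)\big),$$

where $Z\subset[0,1]^k$.

The set $F$ is stable, because it is the zero set in $B$ of the nonnegative multilinear function $\prod(x_i+3)$. The affine hull of the range of $\iota$ has weight $\nu>1$. Corollary 2.1.1 therefore shows that $W$ and $M(Z)$ are stable, with $Z$ compact in the case of $H_1$.

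Let $n=2+2q$, and write points as $(s,t,x,y)$ with $x,y\in\mathbb R^q$. Sections are taken at $c=(s,t)$. The map $\sigma(s,t,x,y)=(t,-s,-y,x)$ has order four and preserves the coordinate directions. Set

$$U=\bigcup_{j=0}^3\sigma^j\Big(\{(3,1)\}\times W\ \cup\ \{(1,1)\}\times M(A)\Big),\qquad E_0(z)=\big(1,1,(-1,\dots,-1),\iota(z)\big).\tag{3}$$

An integer coefficient of $z_i$ can be distributed among the $\nu$ copies of $1+z_i$, so $U$ is a finite union of unit polytopes. The assertion about images of boxes is clear. Both hulls of $U$ are invariant under $\sigma$.

*Lower bounds.* Let $f$ be 1-convex on the cube and nonpositive on $U$. Replacing $f$ by $\max_j(f\circ\sigma^j)^+$, we may assume that it is nonnegative, invariant under $\sigma$, and zero on $U$. It is bounded, by (2). We may assume that $Z_\infty\neq\emptyset$. Let $\mu$ be the supremum of $f(1,1,x,\iota(z))$ over $x\in B_0$ and $z\in Z_\infty$.

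Fix such $x$ and $z$. If $z\in A$, the value is zero. Otherwise there is $z'\in Z_\infty$ with $(z,z')\in T$. The point $(1,1,\iota(z'),\iota(z))$ is the midpoint of

$$(3,1,\iota(z'),\iota(z))\in U\qquad\text{and}\qquad(-1,1,\iota(z'),\iota(z))=\sigma^{-1}(1,1,-\iota(z),\iota(z')).$$

Since $-\iota(z)\in B_0$, the value of $f$ at this midpoint is at most $\mu/2$.

Now lower the entries of $\iota(z')$ to those of $x$, one at a time. Each new point lies on a coordinate segment between the preceding point and a point of $\{(1,1)\}\times F\times\{\iota(z)\}\subset U$. Hence $f(1,1,x,\iota(z))\leqslant\mu/2$. It follows that $\mu\leqslant\mu/2$, so $\mu=0$. This proves the last assertion of the proposition, and also $E_0(Z_\infty)\subset H_1(U)$.

The same segments show, by induction on the length of a path ending in $A$, that $(1,1,x,\iota(z))\in L_1(U)$ for all $x\in B_0$ and $z\in Z_{\rm fin}$.

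*Upper bound for $H=H_1(U)$.* Let $\Gamma$ be the union of the square $[-1,1]^2$, the arm $[1,3]\times\{1\}$, and the three images of this arm under quarter turns. The 1-convex function $(s-1)^+(1-t)^+$ and its rotations vanish on $U$. Their common zeros in $[-3,3]^2$ form $\Gamma$, so $H$ projects into $\Gamma$.

Let $G=H_{(-1,1)}$, a stable set. We claim that

$$H_{(3,1)}\subset W,\qquad H_{(-1,t)}\subset G\quad\text{for }-1<t\leqslant1.\tag{4}$$

The first inclusion is corollary 2.2.1 with $g=s-1$. For the second, apply proposition 2.2 with

$$\Omega=\big([-1,1)\times(-1,1]\big)\setminus\{(-1,1)\},\qquad g_1=(1-s)(1+t),\qquad C_1=M=G.$$

This $\Omega$ is relatively open in $\Gamma$, no point of $U$ lies over it, and $(-1,1)$ is the only point of $\partial\Omega$ where $g_1>0$. This proves (4).

Define the compact sets

$$Z=\{z\in[0,1]^k:(1,1,x,\iota(z))\in H\text{ for some }x\in B_0\},$$

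$$Z^-=A\cup\{z:(z,z')\in T\text{ for some }z'\in Z\}.$$

If $(\iota(z'),\iota(z))\in W\cap G$, then $(1,1,-\iota(z),\iota(z'))\in H$ by invariance, so $z'\in Z$ and $z\in Z^-$. Thus $W\cap G\subset M(Z^-)$.

Apply proposition 2.2 again, with $M=M(Z^-)$, $C_1=W$, $C_2=G$ and

$$\Omega=\{(s,t)\in\Gamma:-1<s<3,\ t>-1\},\qquad g_1=(1+s)(1+t),\qquad g_2=(3-s)(1+t).$$

The only nonempty section of $U$ over $\Omega$ is $M(A)\subset M(Z^-)$. The set $\partial\Omega$ consists of the point $(3,1)$ and the left and bottom sides of the square, so (iii) follows from (4). We conclude that $H_{(1,1)}\subset M(Z^-)$.

Since $B_0\cap F=\emptyset$, this gives $Z\subset Z^-$. Every point of $Z$ thus lies in $A$ or has a successor in $Z$. Hence $E_0^{-1}(H)\subset Z\subset Z_\infty$.

*Upper bound for $L_1(U)$.* Let $U^*\supset U$ be defined by (3) with $M(Z_{\rm fin})$ in place of $M(A)$. A predecessor of a point of $Z_{\rm fin}$ is in $Z_{\rm fin}$. Therefore, for $w=(x,y)$,

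$$(3,1,w)\in U^*\ \text{ and }\ (-1,1,w)\in U^*\quad\Longrightarrow\quad(1,1,w)\in U^*.\tag{5}$$

Regard $\Gamma$ as a cell complex with eight vertices, eight edges and one square. Let $L^*$ be the set of points $(c,w)$ such that $c\in\Gamma$ and $(v,w)\in U^*$ for every vertex $v$ of the smallest cell containing $c$. Each section $L^*_c$ is an intersection of stable sets, so it is stable.

For fixed $w$, the set $\{c:(c,w)\in L^*\}$ meets every horizontal or vertical line in an interval, possibly empty. On the four lines containing a side of the square, this follows from (5) and its rotations. Any other such line meets $\Gamma$ in at most one point or in a chord of the square. If the set contains two points of that chord, it contains all four corners and hence the whole chord.

Thus $L_1(U)\subset L^*$. Since $L^*_{(1,1)}=M(Z_{\rm fin})$, we obtain $E_0^{-1}(L_1(U))\subset Z_{\rm fin}$. ∎

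## 4. The simplex case and the $m$-convex case

From now on $m\geqslant2$ is fixed, and $L_S$ denotes $L_D$ with $D=S_m$. The polytopes of section 3 have fractional vertices, and we must generate them from 0–1 points without generating unwanted points as well. Lower bounds will be proved for $L_S$, and upper bounds for $H_m$ and $L_m$. This covers all the intermediate sets of directions at once.

**DEFINITION 4.1**

A *sum polytope* is a subset of $[0,1]^n$ defined by finitely many inequalities $\sum_{i\in I}x_i\leqslant\beta$ or $\sum_{i\in I}x_i\geqslant\beta$, with $\beta$ rational. It is *elementary* if it is defined by one such inequality with $\beta$ an integer.

An elementary polytope $\Pi$ has 0–1 vertices, and its edges are parallel to vectors $e^i$ or $e^i-e^j$. By (2), $L_S(V_\Pi)=\operatorname{hull}V_\Pi=\Pi$.

In every dimension $n$, let $J:\mathbb R^n\to\mathbb R^{mn}$ replace each entry $x_i$ by the $m$ entries $x_i,1-x_i,x_i,\dots$. The subspace $J(\mathbb R^n)$ has weight $m$. The vectors of $\Sigma_m$ parallel to it are the multiples of the vectors $J(e^i)-J(0)$, which belong to $S_m$. Consequently, using proposition 2.1 for the first inclusion,

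$$H_m(J(U))\subset J(H_1(U)),\qquad L_m(J(U))=L_S(J(U))=J(L_1(U)).\tag{6}$$

Since both $x_i$ and $1-x_i$ occur among the entries of $J(x)$, the map $J$ sends unit polytopes contained in the unit cube onto sum polytopes.

**PROPOSITION 4.1**

For every sum polytope $\Pi$ there is a rational $b\in(0,1)^p$ such that $\{b\}\times\Pi$ is an intersection of finitely many elementary polytopes.

*Proof*

Let $N\geqslant2$ be a common denominator of the right-hand sides. Add variables $u_0,\dots,u_N$, with the equations $u_1+\dots+u_N=1$ and $u_0+u_j=1$ for $j\geqslant1$. They force $u_j=1/N$ for $j\geqslant 1$ and $u_0=1-1/N$. In each inequality of $\Pi$, add $u_1+\dots+u_j$ on the left and $j/N$ on the right, choosing $0\leqslant j<N$ so that the right-hand side becomes an integer. ∎

Intersections are obtained from the multilinear functions of Rosenberg.

**PROPOSITION 4.2**

Let $V_1,\dots,V_r\subset\{0,1\}^n$. Choose a surjection $i:\{0,1\}^r\to\{1,\dots,r\}$, and put $V=\bigcup_v\{J(v)\}\times V_{i(v)}$. Then $\operatorname{hull}V\subset J([0,1]^r)\times[0,1]^n$, and for every $t\in(0,1)^r$,

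$$\bigcap_jL_S(V_j)\subset L_S(V)_{J(t)},\qquad(\operatorname{hull}V)_{J(t)}\subset\bigcap_j\operatorname{hull}V_j .$$

*Proof*

The first assertion holds because $\operatorname{hull}V\subset\operatorname{co}V$. If $y\in\bigcap_jL_S(V_j)$, then $(J(v),y)\in L_S(V)$ for all $v$, and (2) gives $(J(t),y)\in L_S(V)$.

For the last inclusion, fix $v$ and apply corollary 2.2.1 with $\Lambda=J(\mathbb R^r)$, $M=\operatorname{hull}V_{i(v)}$ and

$$g(J(t))=\prod_{v_j=1}t_j\prod_{v_j=0}(1-t_j).$$

This function is positive for $t\in(0,1)^r$ and vanishes at every vertex other than $v$. ∎

Unions are more delicate. We use two cubes with 0–1 vertices and a common centre. One consists of matrices with constant rows and the other of matrices with constant columns.

**PROPOSITION 4.3**

Let $V_1,V_2,V_3,V_4\subset\{0,1\}^n$, and let $o=(\frac12,\dots,\frac12)\in\mathbb R^{m^2}$. There is a set $V\subset\{0,1\}^{m^2+n}$ such that

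$$\big(L_S(V_1)\cup L_S(V_2)\big)\cap L_S(V_3)\cap L_S(V_4)\subset L_S(V)_o,\tag{7}$$

$$(\operatorname{hull}V)_o\subset\operatorname{hull}\big[(\operatorname{hull}V_1\cup\operatorname{hull}V_2)\cap\operatorname{hull}V_3\cap\operatorname{hull}V_4\big].\tag{8}$$

*Proof*

View $c\in\mathbb R^{m^2}$ as an $m\times m$ matrix. Define $K\subset\{0,1\}^{m^2+n}$ by the following sections, all the others being empty.

| 0–1 matrix $c$ | $K_c$ |
|---|---|
| constant rows, first row equal to $0$, not the zero matrix | $V_1$ |
| constant columns, first column equal to $1$, not the all-ones matrix | $V_2$ |
| constant rows, first row equal to $1$ | $V_3$ |
| constant columns, first column equal to $0$ | $V_4$ |

Let $V$ be obtained from $K$ by replacing $c_{ij}$ with $1-c_{ij}$ whenever $i+j$ is odd. This substitution fixes $o$ and commutes with $\operatorname{hull}$. It turns the direction that changes one row, or one column, uniformly into a vector of $S_m$.

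The 0–1 matrices with constant rows carry only the sets $V_1,V_3,V_4$. They are the vertices of a cube with centre $o$ whose edges change one row. Likewise, those with constant columns carry only $V_2,V_3,V_4$. Hence (7) follows from (2).

It suffices to prove (8) for $K$. All the matrices in the table lie in the subspace $\Lambda$ of matrices of the form $c_{ij}=u_i+v_j$. Let $d_{ij}=u_i+v_j$ be a nonzero matrix with at most $m$ nonzero entries. There are three possibilities.

(a) If $v$ is constant, then $d$ consists of a single constant row.

(b) If $u$ is constant, then $d$ consists of a single constant column.

(c) Otherwise every row and every column of $d$ is nonconstant, so each contains exactly one nonzero entry.

In particular, $\Lambda$ has weight $m$. Consider the functions

$$g_1=\prod_jc_{1j}^+,\qquad g_2=\prod_i(1-c_{i1})^+,\qquad g_3=c_{21}^+(1-c_{12})^+ .$$

Along any of these directions, the factors of $g_1$ that vary all move in the same sense, and the same holds for $g_2$. Both factors of $g_3$ vary only in case (c) with $d_{12},d_{21}\neq0$. Then $d_{12}+d_{21}=d_{11}+d_{22}=0$, so these factors also move in the same sense. A product of nonnegative convex functions of one variable that are monotone in the same sense is convex. Thus $g_1,g_2,g_3$ are $m$-convex on $\Lambda$.

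We apply proposition 2.2 with $Z=\operatorname{hull}K$ and

$$\Gamma=\Lambda\cap[0,1]^{m^2},\qquad\Omega=\{c\in\Gamma:g_1g_2g_3>0\},$$

$$C_1=\operatorname{hull}V_3,\qquad C_2=\operatorname{hull}V_4,\qquad C_3=\operatorname{hull}V_1\cup\operatorname{hull}V_2,$$

taking for $M$ the right-hand side of (8). Condition (i) is clear. Condition (ii) is vacuous, since $0<c_{11}<1$ on $\Omega$.

Among the matrices in the table, $g_1$ is positive only at those carrying $V_3$, and $g_2$ only at those carrying $V_4$. Corollary 2.2.1 therefore gives (iii) for $i=1,2$.

For $i=3$, let $c\in\partial\Omega$ with $g_3(c)>0$, and suppose that $Z_c\not\subset C_3$. Among the matrices in the table, the linear function $c_{i1}-c_{11}$ is positive only at matrices carrying $V_1$, and $c_{11}-c_{1j}$ only at matrices carrying $V_2$. By corollary 2.2.1,

$$c_{i1}\leqslant c_{11}\leqslant c_{1j}\qquad\text{for all }i,j.$$

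As $c\notin\Omega$, we have $g_1(c)g_2(c)=0$. Thus some $c_{1j}=0$ or some $c_{i1}=1$. In the first case $c_{21}=0$, and in the second $c_{12}=1$. Both contradict $g_3(c)>0$. This proves (iii), and (8) follows because $o\in\Omega$. ∎

**PROPOSITION 4.4**

For every finite union $U\subset[0,1]^n$ of sum polytopes, there are a set $V\subset\{0,1\}^{p+n}$ and a rational point $a\in(0,1)^p$ such that, for both hulls,

$$U\subset L_S(V)_a,\qquad(\operatorname{hull}V)_a\subset\operatorname{hull}U.\tag{9}$$

*Proof*

If $U$ is one sum polytope, write $\{b\}\times U=\Pi_1\cap\dots\cap\Pi_r$ as in proposition 4.1. Apply proposition 4.2 to the vertex sets of the $\Pi_j$, and take $a=(\frac12,\dots,\frac12,b)$.

It remains to show that, if $U_1$ and $U_2$ have representations (9), then so does $U_1\cup U_2$. A representation $(V,a)$ remains valid when it is replaced by $(\{0,1\}^{p'}\times V,(a',a))$, for any rational $a'\in(0,1)^{p'}$. It also remains valid when the auxiliary coordinates are permuted. We may therefore assume that the two representations use the same point $a^0$.

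Padding once more, we obtain representations $(V_1,a)$ and $(V_2,a)$ whose auxiliary coordinates form $m+1$ blocks $c^0,\dots,c^m$, with

$$a=(a^0,\mathbf 1-a^0,a^0,\dots).$$

Let $V_3$ be the set of 0–1 points satisfying $c^j+c^{j+1}=\mathbf 1$ for all even $j<m$. Let $V_4$ be defined in the same way with odd $j$. Their convex hulls are products of segments with directions in $S_2$. By (2), both $L_S(V_3)$ and $L_S(V_4)$ contain $\{a\}\times[0,1]^n$.

Let $V$ be given by proposition 4.3. Then (7) yields $U_1\cup U_2\subset L_S(V)_{(o,a)}$.

Let $K$ be the set in square brackets in (8). Its points satisfy $c^j+c^{j+1}=\mathbf 1$ for every $j<m$, and these equations define an affine subspace of weight $m+1$. Corollary 2.1.1 gives

$$(\operatorname{hull}V)_{(o,a)}\subset(\operatorname{hull}K)_a\subset\operatorname{hull}(K_a)\subset\operatorname{hull}(\operatorname{hull}U_1\cup\operatorname{hull}U_2)=\operatorname{hull}(U_1\cup U_2).\qquad∎$$

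## 5. The set of points that can be added to a 0–1 problem

**THEOREM 5.1**

Let $m\geqslant2$ and $Y\subset X\subset[0,1]^d$. The following conditions are equivalent.

(i) $X$ is effectively closed and $Y$ is effectively polyhedral.

(ii) There are integers $n,r$, a nonempty set $V\subset\{0,1\}^n$, and an injective rational affine map $E:\mathbb R^{d+r}\to\mathbb R^n$ sending $[0,1]^d\times(0,1)^r$ into $(0,1)^n$, such that for $D=S_m$

$$H_D(V)\cap(0,1)^n=E\big(X\times(0,1)^r\big),\qquad L_D(V)\cap(0,1)^n=E\big(Y\times(0,1)^r\big).$$

When (i) holds, $V$ and $E$ can be computed from programs for $X$ and $Y$, in such a way that the equalities hold for every $D$ with $S_m\subset D\subset\Sigma_m$. Moreover, for this choice, $f\leqslant\max_Vf$ on $E(X\times(0,1)^r)$ for every $S_m$-convex $f:[0,1]^n\to\mathbb R$, continuous or not.

*Proof*

Assume (i). Propositions 3.1 and 3.2 give a finite union $U$ of unit polytopes and an injective affine map $e(z)=E_0(z,\rho)$ such that, on $[0,1]^d$,

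$$e^{-1}(H_1(U))=X,\qquad e^{-1}(L_1(U))=Y.\tag{10}$$

Let $(V',a)$ represent $J(U)$ as in proposition 4.4. The set $\Pi=\{a\}\times J(e([0,1]^d))$ is a sum polytope. By proposition 4.1, $\{b\}\times\Pi=\Pi_2\cap\dots\cap\Pi_r$ for some $b\in(0,1)^p$ and some elementary polytopes $\Pi_j$.

Put $V_1=\{0,1\}^p\times V'$, and let $V_j$ be the vertex set of $\Pi_j$ for $j\geqslant2$. Let $V$ be given by proposition 4.2, and set

$$E(z,t)=\big(J(t),\,b,\,a,\,J(e(z))\big).$$

This map is injective and sends $[0,1]^d\times(0,1)^r$ into the open cube. All the steps are effective.

Take a point of $\operatorname{hull}V$ in the open cube. By proposition 4.2, it has the form $(J(t),y)$ with $t\in(0,1)^r$ and $y\in(\{b\}\times\Pi)\cap\operatorname{hull}V_1$. Hence it equals $E(z,t)$ for some $z\in[0,1]^d$, and

$$J(e(z))\in(\operatorname{hull}V')_a\subset\operatorname{hull}J(U).$$

By (6) and (10), $z\in X$ in the case of $H_m$, and $z\in Y$ in the case of $L_m$.

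Conversely, put $y(z)=(b,a,J(e(z)))$. For every $z\in[0,1]^d$ and $j\geqslant2$ we have $y(z)\in\Pi_j=L_S(V_j)$. If $z\in Y$, then also $y(z)\in L_S(V_1)$, by (6), (9) and (10). Proposition 4.2 then gives $E(z,t)\in L_S(V)$.

Now let $z\in X$, and let $f$ be $S_m$-convex on the cube with $f\leqslant0$ on $V$. Consider $v\in\{0,1\}^r$. If $i(v)\geqslant2$, then $f(J(v),y(z))\leqslant0$ because $y(z)\in L_S(V_{i(v)})$. If $i(v)=1$, the function $x\mapsto f(J(v),b,a,J(x))$ is 1-convex, and it is nonpositive on $U$ by (9). The last assertion of proposition 3.2 again gives $f(J(v),y(z))\leqslant0$. Since $t\mapsto f(J(t),y(z))$ is 1-convex, we obtain $f(E(z,t))\leqslant0$.

We have proved the upper bounds for $D=\Sigma_m$ and the lower bounds for $D=S_m$. By monotonicity in $D$, this establishes (ii) and the additional assertions.

Assume now (ii), and put $E_1(z)=E(z,\frac12,\dots,\frac12)$. On $[0,1]^d$ we have $X=E_1^{-1}(H_{S_m}(V))$ and $Y=E_1^{-1}(L_S(V))$.

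The first-order theory of the real field is decidable (Tarski [17]). We can therefore enumerate the rational polynomials $f$ that are $S_m$-convex on $(-1,2)^n$. For each of them we can enumerate the open rational boxes $O$ such that $f\circ E_1>\max_Vf$ on $O\cap[0,1]^d$. By corollary 2.1.2, removing these boxes leaves exactly $X$.

The set $L_S(V)$ is the union of the sets obtained from $V$ by finitely many rounds of adding segments. For rational polytopes $\Pi,\Pi'$ and a nonzero $s\in S_m$, the set

$$\{x:\ x-\alpha s\in\Pi\text{ and }x+\beta s\in\Pi'\text{ for some }\alpha,\beta\geqslant0\}$$

is a rational polytope that can be computed from $\Pi$, $\Pi'$ and $s$. As $S_m$ is finite, every round produces a computable finite union of rational polytopes. Hence $Y$ is effectively polyhedral. ∎

For the consequences, fix $m\geqslant2$. In each dimension $n$, let $\mathcal F$ be any class of $S_m$-quasi-convex functions on $[0,1]^n$ that contains all polynomials which are $m$-convex on $[0,1]^n$. Examples are the $m$-convex functions and the $m$-quasi-convex functions. For $m=2$, another example is the class of functions convex along the edges of the simplex.

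Let $P_{\mathcal F}(V)$ be the set of $x\in[0,1]^n$ such that DP and the problem CP with $P=V\cup\{x\}$ are equivalent for every $f\in\mathcal F$. By corollary 2.1.2,

$$L_S(V)\subset P_{\mathcal F}(V)\subset H_m(V).\tag{11}$$

**COROLLARY 5.1.1**

There are a fixed $n$ and a fixed $V\subset\{0,1\}^n$, depending only on $m$, with the following properties.

(a) Membership of a rational point in $P_{\mathcal F}(V)$ is undecidable. The same holds for every set between $L_S(V)$ and $H_m(V)$.

(b) For $S_m\subset D\subset\Sigma_m$, no algorithm computes $\operatorname{dist}(x,H_D(V))$ to within $\varepsilon$ from a rational $x$ and a rational $\varepsilon>0$.

*Proof*

There are disjoint recursively enumerable sets $I_0,I_1\subset\mathbb N$ such that no decidable set contains $I_1$ and avoids $I_0$ (see [13]). Let $\Delta_i=[4^{-i}/2,4^{-i}]$, with midpoint $z_i$. Apply theorem 5.1 to

$$X=[0,1]\setminus\bigcup_{i\in I_0}\operatorname{int}\Delta_i,\qquad Y=\bigcup_{i\in I_1}\Delta_i .$$

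The point $x^i=E(z_i,\frac12,\dots,\frac12)$ lies in $L_S(V)$ if $i\in I_1$, and outside $H_m(V)$ if $i\in I_0$. This proves (a).

If $i\notin I_0$, then $x^i\in H_D(V)$. If $i\in I_0$, then $\operatorname{dist}(z_i,X)=4^{-i-1}$. The map $E$ is injective, and the points $x^i$ stay at a fixed positive distance from the boundary of the cube. Hence (1) gives $\operatorname{dist}(x^i,H_D(V))\geqslant\kappa4^{-i}$ for $i\in I_0$, with a rational $\kappa>0$ independent of $i$. An algorithm as in (b) would therefore decide $I_0$, which is impossible. ∎

**COROLLARY 5.1.2**

No algorithm decides, given $n$ and a nonempty $V\subset\{0,1\}^n$, whether $P_{\mathcal F}(V)$ contains a point of $(0,1)^n$.

*Proof*

Given $i$, let $X$ be empty if $i\in I_0$, and $[0,1]$ otherwise. Let $Y$ be $[0,1]$ if $i\in I_1$, and empty otherwise. Programs for these sets, and hence the set $V$ of theorem 5.1, can be computed from $i$. By (11), the answer is positive for $i\in I_1$ and negative for $i\in I_0$. ∎

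**COROLLARY 5.1.3**

For every $d$ there is one 0–1 set $V$ with the following property. For $S_m\subset D\subset\Sigma_m$, every compact subset of $[0,1]^d$ is affinely equivalent to the intersection of $H_D(V)$ with an affine $d$-cube.

*Proof*

Enumerate the open rational boxes of $\mathbb R^d$ as $O_1,O_2,\dots$. Let $X$ consist of the pairs $(z,\tau)\in[0,1]^{d+1}$ such that $\tau=\sum_{j\geqslant1}2\tau_j3^{-j}$ with $\tau_j\in\{0,1\}$, and $z\notin O_j$ whenever $\tau_j=1$. This set is effectively closed. Every compact subset of $[0,1]^d$ equals $\{z:(z,\tau)\in X\}$ for some $\tau$. Apply theorem 5.1 with $Y=\emptyset$, and intersect with $E([0,1]^d\times\{(\tau,\frac12,\dots,\frac12)\})$. ∎

*Remark 5.1*

Call a *pipage step* the replacement of $x$ by a random endpoint of a segment of the cube through $x$, parallel to some $e^i$ or $e^i-e^j$, with probabilities that preserve the mean. The segment may be chosen freely. The points that can be rounded into $V$ by a finite tree of such steps form $L_{S_2}(V)$. When $V$ is the set of bases of a matroid, this is the whole of $\operatorname{co}V$ (see [4]).

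If an infinite sequence of steps starting at $x$ converges almost surely to a point of $V$, then $x\in H_{S_2}(V)$, by Jensen's inequality and bounded convergence. Corollary 5.1.1(a) with $m=2$ therefore gives a fixed $V$ for which the existence of a rounding is undecidable, in both the finite and the almost sure sense.

*Remark 5.2*

The results for $D=S_2$ can be stated in the setting of [16]. The polytope $P=\{x\in[0,1]^{n+1}:\sum x_i\leqslant n\}$ has the edge directions $S_2$, and $[0,1]^n\times\{0\}$ is one of its faces. For functions convex along these directions, every point of $P$ is dominated by the full vertex set. Domination by the fixed subset $V\times\{0\}$ of the vertices, with $V$ as in corollary 5.1.1, is undecidable.

## References

[1] A.A. Ageev and M.I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Comb. Optim. 8 (2004) 307–328.

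[2] P. Angulo, D. Faraco and C. García-Gutiérrez, Exact computation of the 2+1 convex hull of a finite set, arXiv:1806.08447 (2018).

[3] R.J. Aumann and S. Hart, Bi-convexity and bi-martingales, Israel J. Math. 54 (1986) 159–180.

[4] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011) 1740–1766.

[5] V. Franěk and J. Matoušek, Computing D-convex hulls in the plane, Comput. Geom. 42 (2009) 81–89.

[6] N.J.A. Harvey and N. Olver, Pipage rounding, pessimistic estimators and matrix concentration, in: *Proc. 25th ACM–SIAM Symposium on Discrete Algorithms* (2014) 926–945.

[7] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Lecture Note 16 (Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003).

[8] P. Koiran, M. Cosnard and M. Garzon, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci. 132 (1994) 113–128.

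[9] J. Matoušek, On directional convexity, Discrete Comput. Geom. 25 (2001) 389–403.

[10] J. Matoušek and P. Plecháč, On functional separately convex hulls, Discrete Comput. Geom. 19 (1998) 105–130.

[11] C. Meroni and B. Raiţă, Semialgebraic rank-one convex hulls: 2×2 triangular matrices and beyond, arXiv:2509.07541 (2025).

[12] M.L. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, Englewood Cliffs, 1967).

[13] H. Rogers, *Theory of Recursive Functions and Effective Computability* (McGraw-Hill, New York, 1967).

[14] I.G. Rosenberg, 0–1 optimization and non-linear programming, Rev. Française Automat. Informat. Recherche Opérationnelle 6 (1972) 95–97.

[15] V. Šverák, Rank-one convexity does not imply quasiconvexity, Proc. Roy. Soc. Edinburgh Sect. A 120 (1992) 185–189.

[16] F. Tardella, On the equivalence between some discrete and continuous optimization problems, Ann. Oper. Res. 25 (1990) 291–300.

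[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry* (University of California Press, Berkeley, 1951).

[18] L. Tartar, Some remarks on separately convex functions, in: *Microstructure and Phase Transition*, IMA Vol. Math. Appl. 54 (Springer, New York, 1993) 191–204.

[19] Planar directional hulls, preprint, arXiv:2612.35748 (2026).
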